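# Factor Relaxations of Approximate Linear Programs for Commodity Storage with Arbitrary Futures Price Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relaxations of approximate linear programs (ALPs) replace the forward curve in the commodity storage problem with a few statistics. In the multimaturity Black model, their error is known to vanish as the correlation matrix approaches certain matrices of rank one or two. We obtain guarantees for every correlation matrix in this model. We measure errors relative to the product of the number of stages, the trading capacity, and the price level. We assume bounded total volatility and comparable injection and withdrawal capacities. For an asset with turnover $n$, a relaxation with $k$ suitably chosen factors has value function error $O(k^{-1/2}+(n/k)^{2/3}\log^2k)$, whatever the number of maturities. A policy that observes only these factors and spot prices loses $O((n/k)^{2/3}\log^2k)$. In the worst case, no approximation based on $k$ linear statistics of log prices improves on $k^{-1/2}$. For $16\le n\le k$ and factors fixed in advance, the rate $(n/k)^{2/3}$ is optimal up to logarithms. Changing the factors on a deterministic schedule gives a policy loss of $O(k^{-2/5}\log^2k)$ for every $n$.

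*Keywords:* approximate linear programming; dynamic programming; commodity storage; factor models; error bounds

## 1. Introduction

A commodity storage asset is a real option on a forward curve. Its operation can be modeled as a Markov decision process (MDP) whose state contains the inventory and one futures price for each remaining trading date (Lai et al. 2010). Approximations of this MDP often keep only a few statistics of the curve. We ask how many statistics are needed for a given accuracy.

Nadarajah, Margot, and Secomandi (2015; henceforth NMS) construct such approximations by relaxing approximate linear programs (ALPs). Their constraint-based relaxations use look-up tables in one or two prices. NMS bound the resulting error in terms of the unknown exact value function. Their Proposition 6.2 shows that this bound vanishes as all correlations tend to one and, for the two-price table, as the correlation matrix tends to a suitable matrix of rank two. It gives no rate, no guarantee away from these limits, and no bound on the loss of a policy.

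We study a constraint-based relaxation whose table depends on $k$ linear factors, using the price model and error norm of NMS. Its error vanishes at an explicit rate near every correlation matrix of rank at most $k$. Our main finding is that closeness to low rank is unnecessary. With bounded total volatility, capacity ratio, and turnover, the normalized error is $O(k^{-1/2})$ for every correlation matrix and every number of maturities. An associated policy loses $O(k^{-2/3}\log^2k)$. The first rate is optimal in the worst case, and so is the second, up to logarithms, when the factors are fixed in advance. The discarded part of the curve may carry almost all of its variance. We need only that this part be weakly correlated across dates, so that a small safety stock can absorb it.

Secomandi et al. (2015) examine term-structure model error in storage and prove a Lipschitz property, a version of which we use. Reisinger and Wissmann (2015) and Redmann et al. (2020) analyze dimension reduction in option pricing, with bounds that are informative when the discarded components are small. Soheili et al. (2026) propose an ALP relaxation that converges, for a given MDP with a compact state space, as basis functions of the full state are added. Cetin et al. (2025) handle general correlations in online packing by simulating the full process. Anunrojwong et al. (2026) find regret rates for storage with independent and identically distributed prices. To our knowledge, no earlier work bounds the number of factors needed for storage uniformly over correlation matrices.

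Three of our ingredients adapt known ideas. Removing correlation by repeated conditioning is the idea behind weak regularity (Frieze and Kannan 1999) and correlation rounding (Barak et al. 2011). Brown and Zhang (2022) use fluid relaxations conditional on a shared signal. Kim and Randhawa (2018) use two-price control to obtain losses of nearly cube-root order in queues. In our setting the signal has to be constructed, and the remaining noise is neither independent nor a martingale difference sequence.

Section 2 describes the model and §3 the relaxations. Section 4 states the bounds, and §5 concludes. Proofs are in the appendix.

## 2. Background Material

### 2.1. Commodity Storage MDP

We use the formulation of Lai et al. (2010) and NMS. Trading occurs at dates $0=T_0<\dots<T_{N-1}=T$. At inventory $x\in[0,\bar x]$ the merchant chooses a net withdrawal from
$$\mathcal A(x):=\{a\in[C^I,C^W]:x-a\in[0,\bar x]\},\qquad -\bar x\le C^I<0<C^W\le\bar x.$$
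At spot price $s$ the reward $r(a,s)$ equals $(\alpha^Is+c^I)a$ for $a<0$ and $(\alpha^Ws-c^W)a$ for $a\ge0$. Here $\alpha^I\ge1\ge\alpha^W>0$ and $c^I,c^W\ge0$.

The forward curve at stage $i$ is $F_i=(F_{i,j})_{j\ge i}$, and $s_i=F_{i,i}$. With discount factor $\delta\in(0,1]$ and $V_N:=0$, the value function satisfies
$$V_i(x,F_i)=\max_{a\in\mathcal A(x)}\{r(a,s_i)+\delta\,\mathbb E[V_{i+1}(x-a,F_{i+1})\mid F_i]\}.\tag{1}$$
Prices follow the multimaturity Black model with constant volatilities $\sigma_j\ge0$ and correlation matrix $\rho$:
$$F_{i,j}=F_{0,j}\exp\big(v_j\cdot B(T_i)-|v_j|^2T_i/2\big).\tag{2}$$
Here $B$ is a standard Brownian motion in $\mathbb R^N$ and $v_j\cdot v_l=\sigma_j\sigma_l\rho_{jl}$.

Observing $B$ does not change the optimal value, because the curve is Markov in the filtration of $B$. A merchant who sees only prices can generate a version of $B$ by sampling each increment conditional on the observed returns.

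### 2.2. Scales and Error Norm

Let $C$ and $\underline C$ be the larger and the smaller of $|C^I|$ and $C^W$. Define
$$P:=\alpha^I\max_jF_{0,j}+c^I+c^W,\qquad M:=NCP,\qquad n:=\max\{1,NC/\bar x\}.$$
The scale $M$ bounds the expected sum of the absolute cash flows of any policy. We call $n$ the *turnover*. Dividing a given contract into shorter stages leaves both essentially unchanged.

Let $\sigma$ be an upper bound on the total volatility $\sqrt T\max_j\sigma_j$, and let $\kappa:=C/\underline C$. The letter $c$ denotes constants that depend only on $\sigma$ and $\kappa$, and $X\lesssim Y$ means $X\le cY$. For an integer $k\ge1$ we set
$$L:=1+\ln k,\qquad\varepsilon:=(n/k)^{2/3}L^2.$$
Following NMS, the error of an approximation $f$ at stage $i$ is
$$\|V_i-f\|_{\mathbb E,\infty}:=\sup_x\mathbb E|V_i(x,F_i)-f(x,\cdot)|.$$
For matrices, $\|\cdot\|$ is the spectral norm and $\circ$ is the entrywise product.

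## 3. ALP Relaxations

We formulate the relaxation in §3.1, choose its factors in §3.2, and derive a policy in §3.3. As in the error analysis of NMS, states are continuous and expectations are exact.

### 3.1. Factor-Based Relaxation

Let $\Pi$ be the orthogonal projection onto a subspace $U\subseteq\mathbb R^N$. The factors are $W:=\Pi B$, and $W_j:=W(T_j)$. Conditioning on $W$ means conditioning on its whole path. With $u_j:=(I-\Pi)v_j$, $\tau_j:=\sqrt{T_j}|u_j|$, and $\bar s_j:=\mathbb E[s_j\mid W_j]$, we have
$$s_j=\bar s_j\exp(\tau_j\xi_j-\tau_j^2/2),\qquad\xi_j:=u_j\cdot B(T_j)/\tau_j.\tag{3}$$
If $\tau_j=0$, let $\xi_j$ be an independent standard normal variable. The residuals $\xi_j$ are independent of $W$ but are in general correlated with each other.

The constraint-based relaxation minimizes $\phi_0(x_0,0)$ subject to $\phi_N=0$ and, for all $i,x,w,s$ and $a\in\mathcal A(x)$,
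$$\phi_i(x,w)+d_i(x,w,s)\ge r(a,s)+\delta\,\mathbb E[\phi_{i+1}(x-a,W_{i+1})\mid W_i=w],$$
$$\mathbb E[d_i(x,w,s_i)\mid W_i=w]=0.$$
Maximizing over $a$ and averaging over $s$ shows, as in Proposition 5.2 of NMS, that an optimal solution is given by
$$\phi_i(x,W_i)=\mathbb E\Big[\max_{a\in\mathcal A(x)}\big\{r(a,s_i)+\delta\,\mathbb E[\phi_{i+1}(x-a,W_{i+1})\mid W_i]\big\}\,\Big|\,W_i\Big].\tag{4}$$
We call (4) the factor approximate dynamic program (FADP). It gives the optimal value, before $s_i$ is seen, in the *resampled market*. In that market the $\xi_j$ in (3) are replaced by independent standard normal variables, each revealed at its own stage.

### 3.2. Choice of Factors

If $k\ge N$, take $U=\mathbb R^N$. Otherwise let $k':=\lfloor k/2\rfloor$, and let $U_0$ be spanned by $k'$ leading eigenvectors of $\sum_jv_jv_j^\top$. Define
$$A(U):=\sum_j\frac{Tu_ju_j^\top}{k^{-2}+T|u_j|^2}.$$
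Obtain $U_{l+1}$ by adding to $U_l$ a leading eigenvector of $A(U_l)$, adding nothing if this matrix is zero. The *balanced subspace* is the one among $U_0,\dots,U_{k'}$ with the smallest $\|A(U_l)\|$. Its dimension is at most $k$.

Proposition 3.1 shows that its residuals are weakly correlated, apart from those that are negligible. Let
$$J:=\{j:\tau_j>1/k\},\qquad p:=\big(8+4\ln(1+\sigma^2)\big)NL/k.$$

**Proposition 3.1.** *For the balanced subspace,* (i) *$T\|\sum_ju_ju_j^\top\|\le2\sigma^2N/k$, and* (ii) *the covariance matrix of $(\xi_j)_{j\in J}$ has norm at most $p$.*

Principal components alone give part (i). Part (ii) concerns standardized residuals, which matter because even a small price change can reverse a trade.

### 3.3. Fluid Relaxation and Tracking Policy

We relax FADP further by letting inventory move according to the mean action. For $\bar a\in[C^I,C^W]$, let $R_j(\bar a)$ be the maximum of $\mathbb E[r(a(s_j),s_j)\mid W_j]$ over rules $a(\cdot)$ with values in $[C^I,C^W]$ and conditional mean $\bar a$. We suppress its dependence on $W_j$. Set $\psi_N:=0$ and
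$$\psi_j(y,W_j):=\max_{\bar a\in\mathcal A(y)}\{R_j(\bar a)+\delta\,\mathbb E[\psi_{j+1}(y-\bar a,W_{j+1})\mid W_j]\}.\tag{5}$$

Fix a starting stage $i$ and inventory $x$. Let $y_i=x$ and $y_{j+1}=y_j-\bar a_j$, where $\bar a_j$ is the smallest maximizer in (5) at $y_j$. Proposition 3.2 provides marginal values of inventory along this path.

**Proposition 3.2.** *There are integrable $\lambda_j\ge-c^W$, determined by $W_i,\dots,W_j$ and with $\lambda_N=0$, such that:*

(i) *$\lambda_j$ is a supergradient of $R_j$ at $\bar a_j$.*

(ii) *The drift $\Delta_j:=\delta\,\mathbb E[\lambda_{j+1}\mid W_i,\dots,W_j]-\lambda_j$ is positive only if $y_{j+1}=\bar x$, and negative only if $y_{j+1}=0$.*

*Moreover, both $\phi_i(x,W_i)$ and $\mathbb E[V_i(x,F_i)\mid W_i]$ are at most $\psi_i(x,W_i)$.*

The function $r(a,s)-\lambda a$ is maximized by the threshold rule
$$a(\lambda,s):=C^W\mathbb 1(\alpha^Ws-c^W>\lambda)+C^I\mathbb 1(\alpha^Is+c^I<\lambda).$$
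Our policy perturbs this rule to follow a target inventory. Define
$$\eta:=\sqrt\varepsilon,\quad b:=\lceil pL/\eta\rceil,\quad t:=\lceil24\kappa\rceil b,\quad\beta:=6CtL/\bar x,\quad\theta_j:=\min\{1,t/(j-i+1)\}.$$
Let $a_j^\pm:=a(\lambda_j,s_je^{\pm\eta\tau_j})$ for $j\in J$, and $a_j^\pm:=\bar a_j$ otherwise. Let $C^\circ:=C^I$ if $x\le\bar x/2$, and $C^\circ:=C^W$ otherwise. Starting from $x_i=z_i=x$, define the proposed inventories $x_j$ and the targets $z_j$ by
$$\begin{aligned}x_{j+1}&=x_j-(1-\beta)[(1-\theta_j)a_j^*+\theta_jC^\circ],\\ z_{j+1}&=z_j-(1-\beta)[(1-\theta_j)\bar a_j+\theta_jC^\circ],\end{aligned}\tag{6}$$
where $a_j^*=a_j^+$ if $x_j>z_j$ and $a_j^*=a_j^-$ otherwise.

The *tracking policy* executes the trades $x_j-x_{j+1}$ until one would be infeasible, and then stops trading. If $\eta>1$ or $\beta>1/2$, it never trades. When $k\ge N$ the factors determine the curve, and we use an optimal policy instead.

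## 4. Error Bound Analysis

### 4.1. Upper Bounds

Proposition 4.1 is our main result. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\sum_jv_jv_j^\top$.

**Proposition 4.1.** *Under price model (2), the following hold for every correlation matrix $\rho$, every $k\ge1$, and every stage $i$.*

(i) *If $U$ is spanned by $\min\{k,N\}$ leading eigenvectors of $\sum_jv_jv_j^\top$, then for every matrix $\bar\rho$ of rank at most $k$,*
$$\|V_i-\phi_i\|_{\mathbb E,\infty}\le2M\Big(\frac TN\sum_{l>k}\mu_l\Big)^{1/2}\le2\sigma M\|\rho-\bar\rho\|^{1/2}.$$

(ii) *For the balanced subspace,*
$$\|V_i-\phi_i\|_{\mathbb E,\infty}\lesssim M\big(k^{-1/2}+(n/k)^{2/3}L^2\big).$$
*At stage zero the term $k^{-1/2}$ can be omitted.*

(iii) *For the balanced subspace and every inventory $x$, the expected value of the tracking policy is at least $\mathbb E[V_i(x,F_i)]-cM(n/k)^{2/3}L^2$.*

Part (i) is an elementary counterpart, for FADP and any rank, of the limits established by NMS. Parts (ii) and (iii) require no decay of the eigenvalues. The approximation in part (ii) can also be expressed through the current curve alone. Indeed, $\mathbb E[\phi_i(x,W_i)\mid F_i]$ depends on at most $k$ linear combinations of log futures prices, and by Jensen's inequality its error is no larger.

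The exponent $2/3$ comes from a tradeoff. Ignoring logarithms, shifting the thresholds by $\eta$ costs $M\eta^2$ and keeps inventory within $Cp/\eta$ of its target. Each unit of safety stock costs about $nP$. The two costs balance when $\eta^3$ is about $np/N$, that is, about $n/k$.

Proposition 4.2 removes the dependence on turnover by allowing the factors to change.

**Proposition 4.2.** *Under price model (2), for every $k\ge1$ there is a policy with value at least $V_0(x_0,F_0)-cMk^{-2/5}L^2$ that observes only spot prices and at most $k$ factors at a time. The factor subspace changes on a deterministic schedule.*

### 4.2. Lower Bounds

Proposition 4.3 shows that both terms in Proposition 4.1(ii) are needed. Its instances have equally spaced dates, independent futures prices, $\kappa=1$, and total volatility at most $\sqrt2$.

**Proposition 4.3.** *There is an absolute constant $c_0>0$ with the following properties.*

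(i) *For every $k\ge1$ there are an instance with turnover one and a stage $i$ such that*
$$\|V_i-f(\cdot,Z)\|_{\mathbb E,\infty}\ge c_0Mk^{-1/2}$$
*for every function $f$ and every $k$-dimensional vector $Z$ that is jointly Gaussian with $B$.*

(ii) *For all $16\le n\le k$ there is an instance with turnover at most $n$ such that, for every subspace $U$ of dimension at most $k$,*
$$\phi_0(x_0,0)\le V_0(x_0,F_0)-c_0M\big(n/(kL)\big)^{2/3}.$$
*The same bound holds for the value of every policy that uses only the path of $W$, current and past spot prices, and independent randomization.*

Part (i) covers look-up tables in any $k$ futures prices, including those of NMS. It matches Proposition 4.1(ii) up to a constant when turnover is bounded. Part (ii) matches Proposition 4.1(iii) in both $n$ and $k$ up to logarithms.

## 5. Conclusions

In the multimaturity Black model, a constraint-based ALP relaxation can be accurate without the forward curve being nearly low dimensional. For bounded total volatility, capacity ratio, and turnover, the worst-case normalized error with $k$ factors is of exact order $k^{-1/2}$.

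Our guarantees are additive and concern FADP and the tracking policy. We do not analyze the greedy policy of FADP or the discretization of the factors, and a grid for (4) grows exponentially in $k$. Our constants are not optimized and grow exponentially in $\sigma^2$. We do not know whether the exponent $2/5$ in Proposition 4.2 is optimal.

## Appendix. Proofs

We write the proofs for $\delta=1$. In general, multiply stage-$j$ rewards, values, and marginal values by $\delta^{j-i}$, which preserves every property used below.

The reward is concave in $a$ and affine in $s$. Also, $r(0,s)=0$, and $r(a,s)+c^Wa$ is nondecreasing in $a$. For $a,a'\in[C^I,C^W]$ we have $|r(a,s)|\le C(\alpha^Is+c^I+c^W)$ and
$$|r(a,s)-r(a,s')-r(a',s)+r(a',s')|\le\alpha^I|a-a'|\,|s-s'|.\tag{A1}$$
In particular, $\mathbb E\sup_a|r(a,s_j)|\le CP$ and $\mathbb E\sup_{\bar a}|R_j(\bar a)|\le CP$. The $L^1$ distance between the $N(\tau,1)$ and $N(0,1)$ densities is at most $\tau$, so
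$$\mathbb E[|s_j-\bar s_j|\mid W]\le\bar s_j\tau_j.\tag{A2}$$
For positive dates, let $\Theta$ be the correlation matrix with entries $\min\{T_j,T_l\}/\sqrt{T_jT_l}$.

**Proof of Proposition 3.1.** The case $k\ge N$ is trivial, so let $k<N$.

(i) Because $U\supseteq U_0$, we have $\|\sum_ju_ju_j^\top\|\le\mu_{k'+1}\le\sum_j|v_j|^2/(k'+1)$. Multiply by $T$ and use $k'+1\ge k/2$.

(ii) Consider the potential $\sum_j\ln(k^{-2}+T|u_j|^2)$. Its values lie in an interval of length $N\ln(1+\sigma^2k^2)$. A leading unit eigenvector $w$ of a nonzero $A(U_l)$ is orthogonal to $U_l$. Adding it lowers the potential by
$$-\sum_j\ln\Big(1-\frac{T(u_j\cdot w)^2}{k^{-2}+T|u_j|^2}\Big)\ge w^\top A(U_l)w=\|A(U_l)\|.$$
Summing over $l=0,\dots,k'$ shows that the balanced subspace satisfies
$$\|A(U)\|\le2N\ln(1+\sigma^2k^2)/k\le p/2.$$
For $j\in J$ we have $T|u_j|^2>k^{-2}$, so $\sum_{j\in J}u_ju_j^\top/|u_j|^2\preceq2A(U)$. The Gram matrix $G$ of the vectors $u_j/|u_j|$, $j\in J$, thus satisfies $G\preceq pI$. The covariance matrix in question is $G\circ\Theta$. By the Schur product theorem, $pI-G\circ\Theta=(pI-G)\circ\Theta\succeq0$. ∎

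**Proof of Proposition 3.2.** Concavity of $r$ and weak compactness of the set of rules in $L^2$ show that $R_j$ is attained, concave, and continuous. Use (5) to define $\psi_j$ on $[C^I,\bar x+C^W]$, and let $G_j(y):=\mathbb E[\psi_{j+1}(y,W_{j+1})\mid W_j]$. By backward induction, $\psi_j$ is concave in $y$ and bounded by an integrable variable. Since $[0,\bar x]$ is interior to its domain, its one-sided derivatives there are also bounded by an integrable variable. They therefore commute with conditional expectation.

Mixing a rule with the constant $C^W$ shows that $R_j(\bar a)+c^W\bar a$ is nondecreasing. By induction, so is $\psi_j(y,W_j)+c^Wy$. Every supergradient of $\psi_j$ at a point of $[0,\bar x]$ is thus at least $-c^W$.

Let $\lambda_i$ be the left derivative of $\psi_i$ at $x$. Suppose that $\lambda_j$ is a supergradient of $\psi_j$ at $y_j$. For all $a\in[C^I,C^W]$ and $y\in[0,\bar x]$,
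$$R_j(a)+G_j(y)\le\psi_j(a+y,W_j)\le R_j(\bar a_j)+G_j(y_{j+1})+\lambda_j(a+y-y_j).$$
Taking $y=y_{j+1}$ gives (i). Taking $a=\bar a_j$ shows that, at $y_{j+1}$, the right derivative of $G_j$ is at most $\lambda_j$ unless $y_{j+1}=\bar x$. Likewise, its left derivative is at least $\lambda_j$ unless $y_{j+1}=0$.

Define $\lambda_{j+1}$ as a convex combination of the one-sided derivatives of $\psi_{j+1}$ at $y_{j+1}$. Choose the weight at stage $j$ so that the conditional mean of $\lambda_{j+1}$ is as close as possible to $\lambda_j$. This gives (ii), continues the induction, and ends with $\lambda_N=0$.

We record two identities. First, by (i),
$$H_j:=R_j(\bar a_j)-\lambda_j\bar a_j=\mathbb E\big[\max_{a\in[C^I,C^W]}\{r(a,s_j)-\lambda_ja\}\,\big|\,W\big]\ge0.\tag{A3}$$
If $\tau_j>0$, the inner maximizer is almost surely unique. The rule attaining $R_j(\bar a_j)$ must then be $a(\lambda_j,\cdot)$, so $\mathbb E[a(\lambda_j,s_j)\mid W]=\bar a_j$.

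Second, let $(\chi_j)$ be bounded, with $\chi_i$ deterministic and $\chi_{j+1}$ known at stage $j$. In both markets, future increments of $W$ are independent of current information. Summation by parts gives
$$\mathbb E\Big[\sum_{j\ge i}\lambda_j(\chi_j-\chi_{j+1})\,\Big|\,W_i\Big]=\lambda_i\chi_i+\mathbb E\Big[\sum_{j\ge i}\chi_{j+1}\Delta_j\,\Big|\,W_i\Big].\tag{A4}$$
Write $\Delta_j^\pm$ for the positive and negative parts of $\Delta_j$. Taking $\chi=y$ and using (ii),
$$\psi_i(x,W_i)=\lambda_ix+\mathbb E\Big[\sum_{j\ge i}(H_j+\bar x\Delta_j^+)\,\Big|\,W_i\Big].\tag{A5}$$
Now take $\chi$ to be the inventory of any feasible policy in either market. By (A3) and (A4), its value given $W_i$ is at most (A5). ∎

We use Lemmas A.1–A.3 to prove Proposition 4.1. The first is a special case of Theorem 1(i) of Chen et al. (2015).

**Lemma A.1.** *Let $(\xi_j)$ be a Gaussian vector with standard normal coordinates and covariance matrix at most $pI$. For nonnegative measurable $f_j$,*
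$$\mathbb E\prod_jf_j(\xi_j)\le\prod_j\big(\mathbb E f_j(\xi_j)^p\big)^{1/p}.$$

If $k<N$ and $\eta\le1$, then $1\le N/k\le p\le b\le2pL/\eta\lesssim N\varepsilon/(nL)$. Since $\sum_j\theta_j\le t+t\ln\max\{1,N/t\}$, it follows that
$$\sum_{j\ge i}\theta_j\le tL,\qquad ntL\lesssim N\varepsilon,\qquad\beta\lesssim\varepsilon.\tag{A6}$$
In Lemmas A.2 and A.3, $U$ is the balanced subspace, $k<N$, $\eta\le1$, and $\beta\le1/2$.

**Lemma A.2.** (i) *All targets lie in $[0,\bar x]$, and $z_j\in[12Cb,\bar x-12Cb]$ for $j\ge i+t$.* (ii) *$\mathbb E\sum_{j\ge i+t}|\Delta_j|\le8\kappa nLP$.*

*Proof.* Let $g_j:=\sum_{l=i}^{j-1}\theta_l(\bar a_l-C^I)$. The terms are nonnegative and $\theta_l$ is nonincreasing. Hence, for $j>i$,
$$0\le g_j\le2CtL,\qquad g_j\ge\theta_{j-1}\big(x-y_j+(j-i)|C^I|\big).$$
The second inequality implies
$$y_j+g_j\ge\min\{j-i,t\}\,\underline C.\tag{A7}$$

(i) If $x\le\bar x/2$, then $z_j=\beta x+(1-\beta)(y_j+g_j)$. By (A7), this is nonnegative, and it is at least $t\underline C/2\ge12Cb$ for $j\ge i+t$. Moreover,
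$$z_j\le\bar x-\beta\bar x/2+2CtL=\bar x-CtL\le\bar x-12Cb.$$
If $x>\bar x/2$, apply the same argument to the empty space $\bar x-y_j$, exchanging injections and withdrawals.

(ii) By (A5), $H_j\ge0$, and $\lambda_i\ge-c^W$,
$$\mathbb E\sum_j\Delta_j^+\le M/\bar x+c^W\le2nP.$$
The supergradient inequality gives $\lambda_j(\bar a_j-C^I)\le R_j(\bar a_j)-R_j(C^I)$. By (A4) with $\chi=g$,
$$-\mathbb E\sum_jg_{j+1}\Delta_j=\mathbb E\sum_j\theta_j\lambda_j(\bar a_j-C^I)\le2CPtL.$$
Therefore $\mathbb E\sum_jg_{j+1}\Delta_j^-\le2CPtL+4CtLnP\le6CtLnP$. If $j\ge i+t$ and $\Delta_j<0$, then $y_{j+1}=0$, so $g_{j+1}\ge t\underline C$ by (A7). Thus $\mathbb E\sum_{j\ge i+t}\Delta_j^-\le6\kappa nLP$. ∎

**Lemma A.3.** *Run (6) to the end of the horizon, regardless of feasibility. Let $e_j:=x_j-z_j$ and $e^*:=\max_j|e_j|$. In both markets, $e_j=0$ for $j\le i+t$, and*
$$\mathbb E[e^*\mid W]\lesssim Cb,\qquad\Pr(e^*>12Cb\mid W)\le2/k^2.$$

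*Proof.* With $\omega_j:=(1-\beta)(1-\theta_j)$, we have $e_{j+1}=e_j+\omega_j(\bar a_j-a_j^*)$. The first claim follows because $\omega_j=0$ for $j<i+t$.

We next prove a scalar inequality. If $\xi$ is standard normal and $q=\Pr(\xi>z)$, then
$$\mathbb E\exp\big(u[q-\mathbb 1(\xi+\eta>z)]\big)\le1\qquad\text{for }0\le u\le\eta.\tag{A8}$$
This is trivial for infinite $z$. Let $\Phi$ be the standard normal distribution function. Comparing the Gaussian measures of a square and its inscribed disc gives $4\Phi(z)(1-\Phi(z))\le e^{-z^2/2}$. Hence the log odds of $\Phi$ have derivative at least one, and the log odds of $q':=\Pr(\xi+\eta>z)$ exceed those of $q$ by at least $\eta$. The logarithm of the left side of (A8) vanishes at $u=0$. Its derivative is $q-q'e^{-u}/(1-q'+q'e^{-u})$, which is nonpositive for $u\le\eta$. This proves (A8).

Condition on $W$, and let $X_j^\pm:=\pm\omega_j(\bar a_j-a_j^\pm)$. These variables vanish for $j\notin J$. For $j\in J$ there are thresholds $z,z'$ such that, almost surely,
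$$a(\lambda_j,s_j)=C^I+C^W\mathbb 1(\xi_j>z)+|C^I|\,\mathbb 1(\xi_j>z').$$
The mean of this action is $\bar a_j$, and $a_j^\pm$ is obtained by replacing $\xi_j$ with $\xi_j\pm\eta$. The Cauchy–Schwarz inequality and (A8), applied to $\xi_j$ or $-\xi_j$, give $\mathbb E[\exp(\eta X_j^\pm/(2C))\mid W]\le1$.

Lemma A.1 applies in both markets, by Proposition 3.1(ii) and $p\ge1$. Together with Markov's inequality it gives, for each set $S$ of stages and each sign,
$$\Pr\Big(\sum_{j\in S}X_j^\pm>2Cby\,\Big|\,W\Big)\le e^{-\eta by/p}\le e^{-Ly},\qquad y\ge0.\tag{A9}$$

While $e_j>0$, the increment of $e_j$ is $X_j^+$. While $e_j\le0$, the increment of $-e_j$ is $X_j^-$. All increments have size at most $2C$. Looking back to the last switch between these cases, each $|e_j|$ is at most $2C$ plus a sum of consecutive $X_l^+$ or of consecutive $X_l^-$.

Divide the stages into consecutive groups of size $b$. There are at most $k$ full groups. Any interval consists of consecutive full groups and at most $2(b-1)$ other stages. Thus $e^*$ is at most $4Cb$ plus the largest positive part of at most $2k^2$ sums of the form in (A9). A union bound yields
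$$\Pr(e^*>4Cb+2Cby\mid W)\le2e^{-(y-2)L}.$$
Taking $y=4$ gives the probability bound, and integrating over $y\ge2$ gives the bound on the mean. ∎

**Proof of Proposition 4.1.** (i) Let $V_i^0(x,W_i)$ be the optimal value when every $s_j$ is replaced by $\bar s_j$. It is the same in both markets, because $W$ is Markov in both filtrations. Compare the rewards of each policy using (A1) and (A2). Both $\mathbb E|V_i-V_i^0|$ and $\mathbb E|\phi_i-V_i^0|$ are then at most
$$CP\sum_j\tau_j\le CP\Big(NT\sum_j|u_j|^2\Big)^{1/2}=M\Big(\frac TN\sum_{l>k}\mu_l\Big)^{1/2}.$$
The $\mu_l$ are also the eigenvalues of the matrix $(\sigma_j\sigma_l\rho_{jl})$. By the Eckart–Young theorem, $\mu_l\le\max_j\sigma_j^2\,\|\rho-\bar\rho\|$ for $l>k$.

(ii)–(iii) If $k\ge N$, FADP is exact, so let $k<N$. We claim that in both markets the expected value of the tracking policy is at least
$$\mathbb E\psi_i(x,W_i)-cM\varepsilon.\tag{A10}$$
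If $\eta>1$ or $\beta>1/2$, then $1\lesssim\varepsilon$ by (A6), and the claim follows from $\mathbb E\psi_i\le M$. We may therefore use Lemmas A.2 and A.3.

*Cost of the perturbations.* Let $a_j^0:=a(\lambda_j,s_j)$ and
$$\Lambda_j(a):=[r(a_j^0,s_j)-\lambda_ja_j^0]-[r(a,s_j)-\lambda_ja]\ge0.$$
For $j\in J$, the action $a_j^\pm$ maximizes $r(a,s_je^{\pm\eta\tau_j})-\lambda_ja$. By (A1),
$$\Lambda_j(a_j^\pm)\le\alpha^I(e^{\eta\sigma}-1)s_j|a_j^\pm-a_j^0|.$$
The two actions differ only when $\xi_j$ lies in one of two intervals of length $\eta$. Given $W$, the product of $s_j$ and the density of $\xi_j$ is at most $\bar s_j/\sqrt{2\pi}$. Hence $\mathbb E\Lambda_j(a_j^\pm)\lesssim CP\eta^2$.

For $j\notin J$, (A1)–(A3) and Jensen's inequality give
$$\mathbb E[\Lambda_j(\bar a_j)\mid W]=R_j(\bar a_j)-r(\bar a_j,\bar s_j)\le\alpha^IC\bar s_j/k.$$
Since $\Lambda_j(a_j^*)\le\Lambda_j(a_j^+)+\Lambda_j(a_j^-)$ and $1/k\le\varepsilon$, (A3) implies for every $j$ that
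$$\mathbb E\,r(a_j^*,s_j)\ge\mathbb ER_j(\bar a_j)+\mathbb E[\lambda_j(a_j^*-\bar a_j)]-cCP\varepsilon.\tag{A11}$$

*Value of the proposed trades.* The trade $x_j-x_{j+1}$ is a convex combination of $a_j^*$, with weight $\omega_j$, and a point of $[C^I,C^W]$. Also, $\omega_j(a_j^*-\bar a_j)=e_j-e_{j+1}$. Concavity of $r$, (A11), and (A4) with $\chi=e$ give
$$\mathbb E\sum_jr(x_j-x_{j+1},s_j)\ge\mathbb E\psi_i-2CP\sum_j(1-\omega_j)+\mathbb E\sum_je_{j+1}\Delta_j-cM\varepsilon.$$
By (A6), $\sum_j(1-\omega_j)\le\beta N+tL\lesssim N\varepsilon$. The drifts are functions of $W$, so Lemmas A.2(ii) and A.3 give
$$\Big|\mathbb E\sum_je_{j+1}\Delta_j\Big|\le\mathbb E\Big[\mathbb E[e^*\mid W]\sum_{j\ge i+t}|\Delta_j|\Big]\lesssim CbnLP\lesssim M\varepsilon.$$

*Cost of stopping.* By Lemmas A.2(i) and A.3, all proposed trades are feasible outside an event of probability at most $2/k^2$. Each reward has $L^2$ norm at most $CPe^{\sigma^2/2}$. By the Cauchy–Schwarz inequality, stopping costs at most $cM/k$. This proves (A10).

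Part (iii) follows from (A10) and Proposition 3.2. These two results also show that $\psi_i-\mathbb E[V_i\mid W_i]$ and $\psi_i-\phi_i$ are nonnegative and have means at most $cM\varepsilon$. Therefore
$$\mathbb E\big|\mathbb E[V_i(x,F_i)\mid W_i]-\phi_i(x,W_i)\big|\lesssim M\varepsilon.\tag{A12}$$
At stage zero this proves (ii), without the term $k^{-1/2}$.

*Fluctuation given the factors.* Each ratio $s_j/F_{i,j}$ has mean one, and returns after stage $i$ are independent of $F_i$. Hence (A1) gives
$$|V_i(x,F)-V_i(x,F')|\le\alpha^IC\sum_j|F_j-F_j'|.$$
Given $W_i$, the value $V_i$ is thus a locally Lipschitz function of $(I-\Pi)B(T_i)$. Its squared gradient is at most $(\alpha^IC)^2\|\sum_ju_ju_j^\top\|\sum_jF_{i,j}^2$.

The Gaussian Poincaré inequality states that $\operatorname{Var}f(Y)\le\mathbb E|\nabla f(Y)|^2$ for a standard Gaussian vector $Y$ (see Boucheron et al. 2013, §3.7). With Proposition 3.1(i) and $\mathbb EF_{i,j}^2\le F_{0,j}^2e^{\sigma^2}$, it yields
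$$\mathbb E\operatorname{Var}(V_i(x,F_i)\mid W_i)\le2\sigma^2e^{\sigma^2}M^2/k.$$
Combining this with (A12) proves (ii). ∎

**Proof of Proposition 4.2.** Let $N_0:=\lceil\bar x/\underline C\rceil$ and $N_1:=\lceil k^{2/5}\rceil N_0$. Alternate active periods of $N_1$ stages with periods of $N_0$ stages in which the asset is emptied, truncating at the horizon. Treat each active period as a separate problem, with its own balanced subspace and tracking policy. Its initial inventory is deterministic: $x_0$ in the first period and zero afterward.

The proof of Proposition 4.1(iii) does not use $T_0=0$, so it applies to each active period. Each has turnover at most $ck^{2/5}$. The total loss against the separate optimal values is thus at most $cMk^{-2/5}L^2$.

Let $x_j^*$ be the inventory under an optimal policy for the whole problem. In an active period starting at $i>0$, the path $\min\{x_j^*,(j-i)\underline C\}$ is feasible from zero and agrees with $x_j^*$ after $N_0$ stages. The separate optimal value therefore falls short of the optimal policy's expected reward in that period by at most $2N_0CP$. There is no shortfall in the first period. Each emptying period also loses at most $2N_0CP$. There are at most $N/N_1$ emptying periods, so these losses total at most $4Mk^{-2/5}$. ∎

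We use Lemmas A.4 and A.5 to prove Proposition 4.3. We also use the following consequence of Hölder's inequality. If $S^\circ:=S-\mathbb E[S\mid\mathcal G]$ and $Y$ is $\mathcal G$-measurable, then
$$2\,\mathbb E|S-Y|\ge\|S^\circ\|_1\ge\|S^\circ\|_2^3/\|S^\circ\|_4^2.\tag{A13}$$

**Lemma A.4.** *Let $\zeta_1,\dots,\zeta_m$ be independent standard normal variables, and let $\mathcal G$ be generated by variables that are jointly Gaussian with them. Let $h(z)$ be $(z^2-1)/\sqrt2$ or $(3z-z^3)/\sqrt6$. Suppose that $\|f_j(\zeta_j)\|_4\le A$ and $\mathbb E[f_j(\zeta_j)h(\zeta_j)]\ge1/A$ for all $j$. There is $c_A\in(0,1/2]$, depending only on $A$, such that if*
$$\sum_j\operatorname{Var}(\mathbb E[\zeta_j\mid\mathcal G])\le c_Am,$$
*then $\mathbb E|\sum_jf_j(\zeta_j)-Y|\ge c_A\sqrt m$ for every $\mathcal G$-measurable $Y$.*

*Proof.* Let $S$ be the centered sum of the $f_j(\zeta_j)$, and let $H:=\sum_jh(\zeta_j)$. Let $Q$ be the covariance matrix of $\mathbb E[\zeta\mid\mathcal G]$, so that $0\preceq Q\preceq I$. Two conditionally independent copies of $\zeta$ are jointly Gaussian with cross-covariance $Q$. The covariance formula for Hermite polynomials gives
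$$\|\mathbb E[H\mid\mathcal G]\|_2^2=\sum_{j,l}Q_{jl}^{\deg h}\le\sum_{j,l}Q_{jl}^2\le\operatorname{tr}Q\le c_Am.$$
If $c_A\le1/(4A^4)$, then
$$\mathbb E[S^\circ H]=\mathbb E[SH]-\mathbb E\big[S\,\mathbb E[H\mid\mathcal G]\big]\ge m/A-Am\sqrt{c_A}\ge m/(2A).$$
Since $\|H\|_2=\sqrt m$, we obtain $\|S^\circ\|_2\ge\sqrt m/(2A)$. Independence gives $\|S^\circ\|_4\le2\|S\|_4\le6A\sqrt m$. Apply (A13) and decrease $c_A$ if necessary. ∎

**Lemma A.5.** *Let $T_j=j/N$ and $\zeta_j:=B_j(T_j)/\sqrt{T_j}$ for $1\le j<N$. If $\dim U\le k$, then*
$$\sum_j\operatorname{Var}\big(\mathbb E[\zeta_j\mid W,\zeta_1,\dots,\zeta_{j-1}]\big)\le3k\ln(4N).$$

*Proof.* Restrict all matrices to the indices $1,\dots,N-1$. The covariance matrix of $\zeta$ given $W$ is $\Gamma=(I-\Pi)\circ\Theta$. It satisfies $0\preceq\Gamma\preceq I$ and $\operatorname{tr}(I-\Gamma)\le k$.

The inverse of the matrix $(\min\{j,l\})$ is tridiagonal with norm at most four, so $\Theta\succeq I/(4N)$. The Schur product theorem gives $\Gamma\succeq D/(4N)$, where $D$ is the diagonal of $\Gamma$.

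If $\Gamma_{jj}=0$, then $\zeta_j$ is a function of $W$. It contributes $1-\Gamma_{jj}$ to the sum and can be deleted. On the remaining indices let $\tilde\Gamma:=D^{-1/2}\Gamma D^{-1/2}$. Its ordered eigenvalues are at least $1/(4N)$. They are also at least those of $\Gamma$, because $D\preceq I$. For $q\in[0,1]$ we have $-\ln\max\{1-q,1/(4N)\}\le2q\ln(4N)$. Hence $-\ln\det\tilde\Gamma\le2k\ln(4N)$.

Write $\operatorname{Var}(\zeta_j\mid W,\zeta_1,\dots,\zeta_{j-1})=\Gamma_{jj}\pi_j$. Then $\pi_j\in(0,1]$ and $\prod_j\pi_j=\det\tilde\Gamma$. The $j$th term of the sum is
$$1-\Gamma_{jj}\pi_j\le(1-\Gamma_{jj})-\ln\pi_j.$$
The total is at most $k+2k\ln(4N)$. ∎

**Proof of Proposition 4.3.** In both parts, $T_j=j/N$, $C^W=-C^I=1$, $\delta=\alpha^I=\alpha^W=1$, and $c^I=0$.

(i) Let $N=2m$, $\bar x=N$, $c^W=1$, and $F_{0,j}=1$, and let $v_j$ be the $j$th unit vector. Then $M=4m$. No stage can earn more than $(s_j-1)^+$, and an asset that starts full earns this amount at every stage. Thus
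$$V_m(\bar x,F_m)=\sum_{j\ge m}\mathbb E[(s_j-1)^+\mid F_{m,j}]=\sum_{j\ge m}f_j(\zeta_j),\qquad\zeta_j:=\sqrt2B_j(1/2).$$
Each $f_j$ is an average of functions $z\mapsto(ye^{z/\sqrt2}-1)^+$ with $y>0$, so $f_j''\ge f_j/2$ in the sense of distributions. Gaussian integration by parts gives
$$\mathbb E[f_j(\zeta_j)(\zeta_j^2-1)]\ge\tfrac12\mathbb E(s_j-1)^+\ge\tfrac12\mathbb E(s_m-1)^+.$$
The last quantity is a positive absolute constant, because $T_m=1/2$. Also $\|f_j(\zeta_j)\|_4\le\|s_j\|_4\le e^{3/2}$. So Lemma A.4 applies with an absolute $A$.

The covariance matrix of $\mathbb E[\zeta\mid Z]$ has rank at most $k$ and norm at most one, so its trace is at most $k$. With $m=\lceil k/c_A\rceil$, the error is at least $c_A\sqrt m\ge c_0Mk^{-1/2}$.

(ii) *The instance.* Let $K\ge4$ and $K'$ be large absolute integers, chosen below. Set $c^W=x_0=0$ and
$$\nu:=\lfloor n/16\rfloor,\quad m:=\big\lceil(K'kL/\nu)^{1/3}\big\rceil^2,\quad w:=K\sqrt m,\quad\gamma:=1/w,\quad\bar x:=mw,\quad N:=16\nu\bar x.$$
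The first $N/2$ stages form a low phase with price 1. They are followed by $\nu$ seasons. Each season consists of a high phase of $\bar x$ stages with price 2, then $w$ windows, and then a low phase of $\bar x$ stages with price 1. The $l$th window of a season has level $q=2-(l-1)\gamma$ and three consecutive parts:

- $3m$ stages with price $q$;
- $m$ random stages with prices $s_j=qe^{\zeta_j}$, where $\zeta_j$ is as in Lemma A.5;
- $2m$ stages with price $q+\gamma$.

At a random stage, $F_{0,j}=q\sqrt e$ and $v_j$ is the $j$th unit vector divided by $\sqrt{T_j}$. Elsewhere $v_j=0$. The total volatility is at most $\sqrt2$, the turnover is $16\nu\le n$, and $M\le4N$.

*A loss identity.* In this proof let $\lambda_j$ equal 1 in low phases, 2 in high phases, and $q$ in a window of level $q$. Summation by parts shows that the profit from any feasible trades $(a_j)$ equals $\sum_j|s_j-\lambda_j|+\nu\bar x$ minus the loss
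$$\sum_j|s_j-\lambda_j|\,|a_j-\operatorname{sgn}(s_j-\lambda_j)|+\gamma\sum_{\text{windows}}x^{\rm end}+\sum_{\text{high phases}}(\bar x-x^{\rm start})+x_N.\tag{A14}$$
Here $x^{\rm start}$ and $x^{\rm end}$ are the inventories at the start and end of the indicated period. Every term is nonnegative. The mean of $\sum_j|s_j-\lambda_j|$ is the same in both markets, so it suffices to compare expected losses. For a given window, let $S$ be the sum of $\operatorname{sgn}\zeta_j$ over its random stages.

*A policy that sees the curve.* Fill the asset in every low phase except the last. Empty it in that phase and in every high phase. At the first stage $j_0$ of a window, compute $\hat S:=\mathbb E[S\mid F_{j_0}]$. Move inventory to $2m+\hat S$ in the first part, trade $\operatorname{sgn}\zeta_j$ in the second, and sell as much as possible in the third.

Inventory stays in $[0,4m]$ during each window and ends at most at $2m$, so this policy is feasible. Its only loss is $\gamma|S-\hat S|$ per window. Jointly Gaussian standard normal variables with correlation $\varrho$ have sign correlation $(2/\pi)\arcsin\varrho$. Applying this to conditionally independent copies gives
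$$\mathbb E(S-\hat S)^2=\sum_j\big(1-\tfrac2\pi\arcsin(T_{j_0}/T_j)\big),$$
where the sum is over the random stages of the window. Here $T_{j_0}/T_j\ge1-8m/N\ge1-1/K$. The expected loss per window is thus at most $o_K/K$, where $o_K$ depends only on $K$ and tends to zero as $K\to\infty$.

*Policies that see $k$ factors.* Condition on any independent randomization. Let $Y$ be the inventory just before the random part of a window. It is measurable with respect to the $\sigma$-field $\mathcal G$ generated by $W$ and all earlier $\zeta_j$. Inventory balance gives
$$|Y-2m-S|\le x^{\rm end}+\sum_{\text{second part}}|a_j-\operatorname{sgn}\zeta_j|+\sum_{\text{third part}}|a_j-1|.$$
The window's contribution to (A14) is therefore at least
$$\gamma|Y-2m-S|-2\sum_{\text{second part}}(\gamma-|s_j-q|)^+.$$
Each random price has density at most one, so the expected contribution is at least
$$\gamma\,\mathbb E|Y-2m-S|-2/K^2.\tag{A15}$$

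Lemma A.4 applies to $f_j=\operatorname{sgn}$ with the cubic $h$ and $A=4$. Call a window *good* if its random stages satisfy the variance condition of that lemma. Since $N\ge K'kL$,
$$k\ln(4N)/N\le(2+\ln(4K'))/K'.$$
Choose $K'$ so large that $3k\ln(4N)\le c_AN/32=c_Am\nu w/2$. By Lemma A.5, at least half of the $\nu w$ windows are good. In each good window, $\mathbb E|Y-2m-S|\ge c_1\sqrt m$ for an absolute $c_1>0$.

After decreasing $c_1$, the same holds for these windows in the resampled market, where we set $\zeta_j=\ln(s_j/q)$. There the signs are independent given $W$ and the past. By the arcsine formula, the expected conditional variance of $\operatorname{sgn}\zeta_j$ is at least $1-\operatorname{Var}(\mathbb E[\zeta_j\mid W])$. Hence $\|S^\circ\|_2^2\ge m/2$ and $\|S^\circ\|_4^4\le48m^2$, and (A13) applies.

By (A15), in either market the expected loss exceeds that of the policy that sees the curve by at least
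$$\frac{\nu w}{K}\Big(\frac{c_1}2-\frac1K-o_K\Big).$$
Choose $K$ so that the term in parentheses is at least $c_1/4$. Finally, $\nu w=N/(16m)\ge M/(64m)$ and $m\le4(32K'kL/n)^{2/3}$, which gives the stated bound. ∎
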